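# The optimal blocking scheme for sampling diffusion bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long diffusion bridges are often imputed by a Gibbs sampler which redraws one short block of the path at a time. Existing analyses fix the blocks and compare a few orders in which to visit them. In this article we ask which scheme is best when blocks of length at most $\ell$ may be placed anywhere, moved between updates, and visited in any order that does not depend on the path. To leading order, the answer is a fixed row of blocks in which neighbours overlap by one third. For a class of nonlinear diffusions in any dimension, and for every square-integrable functional of the path, we find the smallest asymptotic variance per update as $\ell\to0$. The optimal overlap depends on neither the diffusion nor the functional. For a Brownian bridge of duration $T$ we also show that the smallest relaxation time is asymptotic to $\frac9{16}(T/\ell)^3$ updates, against $\frac8{\pi^2}(T/\ell)^3$ for the usual checkerboard scheme.

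**Keywords:** Asymptotic variance · Blocking · Diffusion bridge · Gibbs sampler · Optimal scaling

## 1 Introduction

Bayesian inference for a discretely observed diffusion commonly proceeds by imputing the path between observations (Roberts & Stramer 2001). We consider a diffusion on $\mathbb R^d$ with gradient drift $b$ which has been transformed to unit volatility,
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t,\qquad t\in[0,T],
$$
and we write $\mu$ for its law given $X_0=x_0$ and $X_T=x_T$. Rejection sampling on path-space (Beskos & Roberts 2005) draws from $\mu$ exactly, but its cost typically grows exponentially with $T$. *Blocking* (Shephard & Pitt 1997) avoids this by repeatedly redrawing the path on a short interval, conditionally on the rest.

Mider, Jenkins, Pollock & Roberts (2020) computed the cost of blocking for Gaussian diffusions. They place equidistant anchors on $[0,T]$, call the values of the path there *knots*, and analyse the checkerboard, lexicographic and random schemes of Roberts & Sahu (1997). For the Brownian bridge all three have cost of order $T^3$. In these schemes each block contains one knot, neighbouring blocks overlap by one half, and all blocks are visited equally often. Mider et al. suggest irregular anchors as a direction for further work.

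The sampler for a single block requires none of this structure. It only needs the block to be short. We therefore ask: *given a routine that redraws any interval of length at most $\ell$, what is the best way to use it?* We allow every sequence of intervals, deterministic or random, that is chosen independently of the path.

We count block updates and use two criteria, defined in Section 2. The first, $\mathcal C_{\rm var}(f)$, is the asymptotic variance of the ergodic average of a functional $f$. The second, $\mathcal C_{\rm rel}$, is the relaxation time. Our candidate is the *$(\omega,a)$-scheme*. Its blocks have length $\ell$, neighbours overlap by a fraction $\omega\le\frac12$, odd and even blocks alternate, and a block near time $t$ is visited with frequency proportional to a *profile* $a(t)$. The quantity $V_a(f)$ below is defined in (2) and does not involve $\ell$ or $\omega$.

**Theorem 1.** *Suppose that Assumption 1 holds. Fix $T$, the end-points, a profile $a$, and $f\in L^2(\mu)$. As $\ell\to0$:*

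*(i) the $(\omega,a)$-scheme satisfies*
$$
\ell^3\,\mathcal C_{\rm var}(f)\to\frac{2}{\omega(1-\omega)^2}\,V_a(f);
$$

*(ii) every family of schemes with blocks of length at most $\ell$ and limiting profile $a$ satisfies*
$$
\liminf\ \ell^3\,\mathcal C_{\rm var}(f)\ge\frac{27}2\,V_a(f);
$$

*(iii) the infimum of $\ell^3\,\mathcal C_{\rm var}(f)$ over all schemes with blocks of length at most $\ell$ converges to $\frac{27}2\inf_aV_a(f)$.*

The constant in (i) equals $27/2$ at $\omega=\frac13$. Thus, however the updates are allocated along the path, an overlap of one third is optimal for all functionals at once. This is a tuning rule of the same kind as the acceptance rate $0.234$ of Roberts, Gelman & Gilks (1997). For the Brownian bridge we can also optimise the relaxation time, including when $\ell$ is fixed and $T\to\infty$.

**Theorem 2.** *Let $\mu$ be the law of a Brownian bridge. As $T/\ell\to\infty$, the infimum of $\mathcal C_{\rm rel}$ over all schemes with blocks of length at most $\ell$ is*
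$$
\Big(\frac9{16}+o(1)\Big)\Big(\frac T\ell\Big)^3 .
$$
*It is attained asymptotically by $\omega=\frac13$ and $a(t)=6t(T-t)/T^3$. Over single-knot schemes, with arbitrary anchors and arbitrary order, the infimum is $(\frac23+o(1))(T/\ell)^3$.*

*Remark.* The saving over the checkerboard scheme is a factor $128/(9\pi^2)\approx1.44$. The main content of both theorems is the lower bound, which shows that no further design effort can help.

Overlapping blocks were studied for hidden Markov models by Singh, Lindsten & Moulines (2017), who bound the convergence rate of a given arrangement. Chlebicka, Łatuszyński & Miasojedow (2023) and Mak & Hobert (2026) relate the spectral gaps of different scans of given blocks. Parabolic weights are optimal for a random walk on a path (Fiedler 1990; Sun, Boyd, Xiao & Diaconis 2006), and this is the origin of the profile in Theorem 2.

The closest work on arbitrary schedules concerns the movement of mass. An update of a Brownian bridge acts on the second derivative of the mean path as an "extreme move" of Paterson, Peres, Thorup, Winkler & Zwick (2009). They prove a lower bound of cubic order on the number of such moves needed to spread mass over a given distance, and Florescu, Peres & Rácz (2017) treat other graphs. To our knowledge, a block sampler for bridges has not previously been optimised over all schedules.

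Section 2 contains the definitions, Section 3 the steps leading to the two theorems, and Section 4 examples. Proofs are in the appendices.

## 2 Blocking

Under standard conditions, $\mu$ has a density with respect to the Brownian bridge proportional to
$$
\exp\Big\{-\int_0^T\phi(X_t)\,\mathrm dt\Big\},\qquad \phi=\tfrac12\big(|b|^2+\operatorname{div}b\big).\tag{1}
$$

**Assumption 1.** The law $\mu$ is given by (1), with $\phi(x)=\frac12\theta^2|x|^2+\psi(x)$ for some $\theta\ge0$ and some bounded measurable $\psi$.

This covers Brownian motion, the Ornstein–Uhlenbeck process, and every bounded $C^1$ gradient drift with bounded divergence. Norms, inner products and moments of functionals refer to $\mu$ unless indicated otherwise.

A *block* is a closed interval $B\subset[0,T]$, with length $|B|$ and interior $B^\circ$. To *update* $B$ is to redraw the path on $B^\circ$ from its conditional law given the rest. The transition operator $P_B$ of an update is a conditional expectation. By the Markov property, $P_B$ and $P_{B'}$ commute when the two interiors are disjoint.

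**Definition 1.** A *scheme* is the law of a finite random sequence of blocks $(B_1,\dots,B_N)$, called a *sweep*, with $\bar N:=\mathbb EN\in(0,\infty)$. The sequences used in successive sweeps are drawn independently of each other and of the path. A scheme is *single-knot* if there is a fixed set of anchors such that every block has anchors as its end-points and at most one anchor in its interior.

Sweeps may be arbitrarily long. The transition operator of a sweep is $S=\mathbb E[P_{B_1}\cdots P_{B_N}]$.

**Definition 2.** Let $\rho$ be the spectral radius of $S$ on the centred functions in $L^2(\mu)$. Let $\hat f_n$ be the average of $f$ over the outputs of the first $n$ sweeps, with the chain started from $\mu$. Then
$$
\mathcal C_{\rm rel}:=\frac{\bar N}{-\log\rho},\qquad \mathcal C_{\rm var}(f):=\limsup_{n\to\infty}\ n\bar N\operatorname{Var}\hat f_n .
$$

A *profile* is a continuous, strictly positive probability density on $[0,T]$. Let $t_k$ be the midpoint of $B_k$, and let $\nu:=\bar N^{-1}\mathbb E\sum_{k\le N}\delta_{t_k}$. A family of schemes has *limiting profile* $a$ if $\nu$ converges weakly to $a(t)\,\mathrm dt$.

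**Definition 3.** Let $0<\omega\le\frac12$ and $s=(1-\omega)\ell$. Decrease $\ell$ as little as possible so that $T=2Js+\ell$ for an integer $J\ge1$. Put
$$
I_j=[js,\ js+\ell]\quad(0\le j\le2J),\qquad p(t)=\frac{a(t)}{\max a},\qquad p_j=\max_{I_j}p .
$$
A sweep of the *$(\omega,a)$-scheme* has three steps.

1. Draw $U$ uniformly from $[0,1]$.
2. Update every odd-numbered block $I_j$ with $p_j\ge U$.
3. Update every even-numbered block that neighbours a block updated in step 2.

The adjustment of $\ell$ is by a factor $1-O(\ell/T)$, and we suppress it from the notation. The definition also applies to the parabola in Theorem 2. For $\omega=\frac12$ and constant $a$ it gives the checkerboard scheme. A block near $t$ is updated with probability $p(t)+o(1)$, so the limiting profile is $a$ and $\bar N\sim s^{-1}\int p$.

Finally, define the gradient of a functional $g$ by writing its derivative in a direction $h$ as $\int_0^T\nabla_tg\cdot h(t)\,\mathrm dt$. Let $\mathbb D$ be the corresponding Sobolev space (Appendix A), and set
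$$
w_g(t):=\mathbb E|\nabla_tg|^2,\qquad V_a(f):=\sup_{g\in\mathbb D}\Big\{2\operatorname{Cov}(f,g)-\int_0^Ta\,w_g\Big\}=\sup_{g}\frac{\operatorname{Cov}(f,g)^2}{\int a\,w_g}.\tag{2}
$$
The last supremum is over non-constant $g\in\mathbb D$, and it is finite for every $f\in L^2(\mu)$. It can be read as half the asymptotic variance of $f$ under Langevin dynamics on path-space (Hairer, Stuart & Voss 2007) run at local speed $a$.

## 3 Computational analysis

Assumption 1 is in force throughout, and all blocks have length at most $\ell\le\ell_0$, where $\ell_0$ is arbitrary and fixed. Constants $C$ in the statements of this section depend only on $\theta$, $\|\psi\|_\infty$ and $\ell_0$.

### 3.1 Gain from a single update

A finite set $R\subset B^\circ$ cuts $B$ into *cells* $c$. Define the *gain*
$$
\Delta(B,R):=|B|^3-\sum_c|c|^3 .
$$
Let $P_{B,R}$ be conditional expectation given the path outside $B^\circ$ and its values on $R$. The gain controls how much variance these values explain.

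**Lemma 1.** *For $g\in\mathbb D$,*
$$
\|P_{B,R}\,g-P_Bg\|^2\le\Big(\frac{\Delta(B,R)}{12}+C\ell^4\Big)\operatorname*{ess\,sup}_Bw_g,\qquad \|g-P_Bg\|^2\le C\ell^2\int_Bw_g .
$$

For linear $g$ and the Brownian bridge, with the crude bound $\Delta\le\ell^3$, the first inequality corresponds to Lemma 5.2 of Paterson et al. (2009). The sharp constant comes from a further observation. An update redraws a whole segment, but later updates read that segment only at their own end-points.

**Definition 4.** Fix blocks $B_1,\dots,B_N$ and a finite set $G\subset[0,T]$. Regard the points of $G$ as end-points of a fictitious step $N+1$. A point $t\in B_k^\circ$ is *live at step $k$* if it is an end-point of some step $j>k$ and lies in none of $B_{k+1}^\circ,\dots,B_{j-1}^\circ$. Let $R_k$ be the set of such points, and put $\Delta_k:=\Delta(B_k,R_k)$.

**Lemma 2.** *If $w\ge0$ has Lipschitz constant $L$, then*
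$$
\sum_{k=1}^Nw(t_k)\Delta_k\le\frac89\,\ell^3\sum_{k=1}^Nw(t_k)+L\ell^4N+\ell^3|G|\max w .
$$

The reason is that each block has two end-points, so on average a block has at most two live points. Two points give the largest gain when they cut the block into thirds.

For particular schemes we can say more. Each point of $G$ is live on account of step $N+1$ at most once. Hence, except at $|G|$ or fewer steps, a single-knot scheme has $|R_k|\le1$, and in the $(\omega,a)$-scheme $R_k$ is contained in the pair of points at distance $\omega\ell$ from the ends of $B_k$. Adding points increases the gain, so at the non-exceptional steps
$$
\Delta_k\le\tfrac34\ell^3\quad\text{(single-knot)},\qquad \Delta_k\le6\omega(1-\omega)^2\ell^3\quad((\omega,a)\text{-scheme}).\tag{3}
$$

### 3.2 Cost of an arbitrary sequence of updates

The next result converts gains into a bound on variance. It is an inequality of Cramér–Rao type, in the spirit of the information bounds of Greenwood, McKeague & Wefelmeyer (1998).

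**Proposition 1.** *Take $G=\emptyset$. Let $X^{(0)}\sim\mu$, and obtain $X^{(k)}$ from $X^{(k-1)}$ by updating $B_k$. Let $f\in L^2(\mu)$, and let $\hat f$ be any fixed convex combination of $f(X^{(0)}),\dots,f(X^{(N)})$. For non-constant $g\in\mathbb D$,*
$$
\operatorname{Var}\hat f\ \ge\ \frac{\Big(\operatorname{Cov}(f,g)-C\ell\,\big(\operatorname{Var}f\int_0^Tw_g\big)^{1/2}\Big)_+^2}{\operatorname{Var}g+\sum_{k=1}^N\big(\Delta_k/12+C\ell^4\big)\operatorname*{ess\,sup}_{B_k}w_g}.
$$

This does not bound the relaxation time, since a long and carefully arranged sweep might remove correlation slowly at first and quickly later. For the Brownian bridge we exclude that possibility by a bound that is multiplicative over updates. Its proof combines the positivity of two-particle determinants (Karlin & McGregor 1959) with an entropy argument of the kind used by Donsker & Varadhan (1975).

**Proposition 2.** *Let $\mu$ be a Brownian bridge with $T=1$, let $\ell\le\frac14$, and let $G$ be the uniform grid with $\lceil1/\ell\rceil$ cells. There is a centred $f$ with $\|f\|\le1$ such that, for every sequence of blocks,*
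$$
\langle f,P_{B_1}\cdots P_{B_N}f\rangle\ge(1-\ell)^4\exp\Big\{-\sum_{k=1}^N\Big(2\Delta_k+C\ell\log(1/\ell)\,|B_k|^3\Big)\Big\}.
$$

### 3.3 Cost of the $(\omega,a)$-scheme

Let $P_{\rm e}$ be the product of the $P_{I_j}$ over all even $j$, and let $P_U$ be the product over odd $j$ with $p_j\ge U$. Put $K:=\mathbb E[P_{\rm e}P_UP_{\rm e}]$ and $p_*:=\min_{j\text{ odd}}p_j$. Operators now act on centred functions. The operator $K$ is self-adjoint with $0\le K\le\mathrm{Id}$, and it governs the non-reversible sweep $S$.

**Lemma 3.** *We have $P_{\rm e}S^n=K^nP_{\rm e}$ and $\|S^n(\mathrm{Id}-P_{\rm e})\|\le(1-p_*)^n$. Moreover $\rho\le\max\{1-p_*,\|K\|\}$.*

**Proposition 3.** *In the setting of Theorem 1, the $(\omega,a)$-scheme satisfies*
$$
\limsup_{\ell\to0}\ \ell^3\,\mathcal C_{\rm var}(f)\le\frac{2V_a(f)}{\omega(1-\omega)^2}.
$$

The proof splits $f$ among the blocks by a partition of unity, a device from the analysis of Schwarz methods (Lions 1988).

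**Proposition 4.** *For the Brownian bridge and $a(t)=6t(T-t)/T^3$, the $(\omega,a)$-scheme satisfies*
$$
\mathcal C_{\rm rel}\le\frac{1+o(1)}{12\,\omega(1-\omega)^2}\Big(\frac T\ell\Big)^3\qquad\text{as }T/\ell\to\infty .
$$

## 4 Examples

The table lists relaxation times for the Brownian bridge. Its first two rows follow from Corollary 1 of Mider et al. (2020), with $m$ anchors, $\ell=2T/(m+1)$ and $\bar N=m$. The other two are Theorem 2.

| Scheme | Limit of $\mathcal C_{\rm rel}/(T/\ell)^3$ |
|---|---|
| Random order, equidistant anchors | $16/\pi^2\approx1.621$ |
| Checkerboard or lexicographic, equidistant anchors | $8/\pi^2\approx0.811$ |
| Best single-knot scheme | $2/3\approx0.667$ |
| Best scheme | $9/16\approx0.563$ |

Next let $d=1$ and $f=\int_0^TX_t\,\mathrm dt$. If $\mu$ is a Brownian or Ornstein–Uhlenbeck bridge, put $h(t)=\operatorname{Cov}(X_t,f)$. Gaussian integration by parts gives $\operatorname{Cov}(f,g)=\int h(t)\,\mathbb E\nabla_tg\,\mathrm dt$. The supremum in (2) is therefore attained by the linear functional with gradient $h/a$, and
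$$
V_a(f)=\int_0^T\frac{h^2}{a},\qquad\inf_aV_a(f)=\Big(\int_0^Th\Big)^2=(\operatorname{Var}f)^2 .
$$
As $\ell\to0$, the least number of updates per effective sample, $\inf\mathcal C_{\rm var}(f)/\operatorname{Var}f$, is asymptotic to $\frac{27}2\ell^{-3}\operatorname{Var}f$.

Since the constants in Proposition 1 do not depend on $T$, it also applies to long nonlinear bridges. The following corollary covers the sine diffusion simulated by Mider et al. (2020).

**Corollary 1.** *Let $d=1$, let $\phi$ be bounded and periodic, and fix $\ell$. There is $c>0$ such that, for all large $T$, all end-points and all schemes, $f=\int_0^TX_t\,\mathrm dt$ satisfies $\mathcal C_{\rm var}(f)\ge c\,T^3\operatorname{Var}f$.*

## 5 Discussion

The practical advice is to place anchors at spacing $\ell/3$ and to let each block contain two of them, so that neighbouring blocks overlap by one third. This costs nothing extra to implement, and it saves a factor $32/27$ in Theorem 1 whatever the profile. Any further saving at leading order must come from the profile, which depends on the target and on what is being estimated.

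We have charged one unit for each update. Suppose instead that a block of length $u$ costs $c(u)$, and consider the Brownian bridge with $\ell=o(T)$. Proposition 2 and the bound $\Delta_k\le|B_k|^3$ show that every scheme has cost at least $(\frac12-o(1))T^3\inf_{u\le\ell}c(u)/u^3$ per relaxation time. Proposition 4 achieves this with $\frac9{16}$ in place of $\frac12$, so mixing different block lengths can save at most a factor $9/8$. For the stylised rejection cost $c(u)=ue^{\kappa u}$, the minimum of $c(u)/u^3$ occurs at acceptance probability $e^{-2}$.

Three questions remain open. Theorem 1 concerns short blocks, and we do not claim that one third is optimal when the drift is strong on the scale of a block. We have found the optimal relaxation time only for the Brownian bridge. Finally, our lower bounds do not cover schemes that choose the next block by inspecting the path.

## Appendix A. Gaussian calculus on path-space

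Let $\gamma$ be the Gaussian bridge obtained by setting $\psi=0$, and let $q=\mathrm d\mu/\mathrm d\gamma$. For fixed $T$, the density $q$ is bounded above and away from zero. The Cameron–Martin space $\mathcal H$ of $\gamma$ is $H_0^1([0,T];\mathbb R^d)$, with squared norm $\int|h'|^2+\theta^2|h|^2$. Write $\xi(h)$ for the Paley–Wiener integral of $h\in\mathcal H$.

Let $(e_i)$ be the orthonormal basis of $L^2([0,T];\mathbb R^d)$ formed by sine functions times coordinate vectors, and put $\lambda_i=\|e_i\|_{\mathcal H}^2$. The variables $z_i=\xi(e_i)/\sqrt{\lambda_i}$ are independent standard Gaussians under $\gamma$, and $\nabla z_i=\sqrt{\lambda_i}\,e_i$. A *polynomial* means a polynomial in finitely many $z_i$. For such $g$, the function $w_g$ is smooth.

The normalised Hermite polynomials $H_\alpha$ have orthogonal gradients in $L^2(\gamma\otimes\mathrm dt)$, with squared norms $\lambda\cdot\alpha=\sum_i\lambda_i\alpha_i$. We define
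$$
\mathbb D=\Big\{\sum_\alpha g_\alpha H_\alpha:\ \sum_\alpha(1+\lambda\cdot\alpha)\,g_\alpha^2<\infty\Big\}.
$$
Polynomials are dense in $\mathbb D$. Since $\min_i\lambda_i>0$, we have $\operatorname{Var}g\le C_T\int w_g$, so $V_a(f)<\infty$.

A *polynomial field* is a finite sum $v=\sum_iF_ie_i$ with polynomial coefficients. Let $\mathbb V$ be the completion of these fields for the squared norm $\mathbb E_\gamma\|v\|_{\mathcal H}^2+\mathbb E_\gamma\|Dv\|^2_{\mathcal H\otimes\mathcal H}$, where $D$ is the Malliavin derivative. We use the following standard facts about the divergence $\delta$ (Nualart 2006, Sections 1.3–1.4).

- **(F1)** $\delta:\mathbb V\to L^2(\gamma)$ is bounded, and $\mathbb E_\gamma[\delta(v)g]=\mathbb E_\gamma\langle v,Dg\rangle_{\mathcal H}$. For $g\in\mathbb D$ the right-hand side equals $\mathbb E_\gamma\int v_t\cdot\nabla_tg\,\mathrm dt$.
- **(F2)** $\delta(Fh)=F\,\xi(h)-\langle DF,h\rangle_{\mathcal H}$ for polynomial $F$ and $h\in\mathcal H$.
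- **(F3)** Every element of $L^2(\gamma)$ with mean zero is $\delta(v)$ for some $v\in\mathbb V$.

Multiplication by a Lipschitz function $\chi(t)$ is bounded on $\mathcal H$, and hence on $\mathbb V$ with the same norm. If $\chi$ vanishes outside $B$, then (F1) shows that $\delta(\chi v)$ is $\gamma$-orthogonal to all smooth functions of finitely many values of the path outside $B^\circ$. Therefore
$$
P_B\big(\delta(\chi v)/q\big)=0 .\tag{4}
$$

Put $e_v(t)=\mathbb E_\gamma[|v_t|^2/q]$, which is an integrable function of $t$.

**Lemma 4.** *If $f\in L^2(\mu)$ is centred and $a$ is a profile, then*
$$
\inf\Big\{\int_0^T\frac{e_v}{a}:\ v\in\mathbb V,\ \delta(v)=qf\Big\}\le V_a(f).
$$

*Proof.* Let $\mathcal N$ be the closure in $L^2(\gamma\otimes\mathrm dt;\mathbb R^d)$ of the polynomial fields with zero divergence. The whole space is the orthogonal sum, over $\alpha\neq0$, of the finite-dimensional spaces spanned by $\{H_{\alpha-1_i}e_i:\alpha_i\ge1\}$. The space with index $\alpha$ contains $\nabla H_\alpha$. Any element of it orthogonal to $\nabla H_\alpha$ is orthogonal to all gradients, and so has zero divergence. It follows that $\mathcal N^\perp=\{\nabla g:g\in\mathbb D\}$.

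By (F3), choose $v^0\in\mathbb V$ with $\delta(v^0)=qf$. Since $a$ and $q$ are bounded above and away from zero, $\int e_v/a$ is the square of an equivalent Hilbert norm. Let $v^*$ minimise it over $v^0+\mathcal N$. Then $v^*/(aq)\in\mathcal N^\perp$, so $v^*=aq\nabla g$ for some $g\in\mathbb D$. The minimum equals $\int a\,w_g$, and it also equals
$$
\mathbb E_\gamma\int v^*\cdot\nabla g=\mathbb E_\gamma\int v^0\cdot\nabla g=\operatorname{Cov}(f,g).
$$
Hence it equals $2\operatorname{Cov}(f,g)-\int a\,w_g\le V_a(f)$. Finally, approximate $v^*-v^0$ by polynomial fields with zero divergence. ∎

**Lemma 5.** *Let $\chi=\chi_\ell$ be Lipschitz functions for which $|\chi|$ and $\ell|\chi'|$ are uniformly bounded. For each $v\in\mathbb V$,*
$$
\ell^2\Big(\|\delta(\chi v)/q\|^2-\int_0^T(\chi')^2e_v\Big)\to0\qquad\text{as }\ell\to0 .
$$

*Proof.* Multiplication by $\ell\chi$ is bounded on $\mathbb V$ uniformly in $\ell$. By (F1), both terms, multiplied by $\ell^2$, are uniformly bounded quadratic forms on $\mathbb V$. We may therefore take a polynomial field $v=\sum_iF_ie_i$.

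The functions $k_i=\ell\chi e_i$ are bounded in $\mathcal H$ and tend to zero uniformly, so they tend to zero weakly in $\mathcal H$. By (F2), $\ell\,\delta(\chi v)=\sum_iF_i\,\xi(k_i)+o(1)$ in $L^2(\gamma)$.

The variables $\xi(k_i)\xi(k_j)-\langle k_i,k_j\rangle_{\mathcal H}$ are bounded in $L^2(\gamma)$, and each of their Hermite coefficients tends to zero. They therefore tend to zero weakly. Testing against $F_iF_j/q\in L^2(\gamma)$ gives
$$
\ell^2\,\mathbb E_\gamma\big[\delta(\chi v)^2/q\big]=\sum_{i,j}\mathbb E_\gamma[F_iF_j/q]\,\langle k_i,k_j\rangle_{\mathcal H}+o(1).
$$
The result follows from $\langle k_i,k_j\rangle_{\mathcal H}=\ell^2\int(\chi')^2\,e_i\cdot e_j+O(\ell)$. ∎

## Appendix B. Proofs

**Proof of Lemma 1.** First let $g$ be a polynomial. Fix the path outside $B^\circ$, where $B=[u,v]$, and write $\mu_B$ and $\gamma_B$ for the conditional laws. The density $\mathrm d\mu_B/\mathrm d\gamma_B$ lies between $e^{-2\ell\|\psi\|_\infty}$ and $e^{2\ell\|\psi\|_\infty}$. The same holds after further conditioning on the values $X_R$.

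Under $\gamma_B$ the coordinates are independent, each with covariance
$$
\Gamma_B(s,t)=\frac{\sinh(\theta(s-u))\,\sinh(\theta(v-t))}{\theta\sinh(\theta(v-u))},\qquad u\le s\le t\le v .
$$
We interpret this by continuity at $\theta=0$ and set it to zero off $B\times B$. Then $0\le\Gamma_B\le C\ell$ and $\iint\Gamma_B=|B|^3/12+O(|B|^5)$.

Write $X=Y+Y'$ with $Y=\mathbb E_{\gamma_B}[X\mid X_R]$. Under $\gamma_B$ the two terms are independent, and $Y$ has covariance $\Gamma_R=\Gamma_B-\sum_c\Gamma_c$. This kernel is non-negative, because on each cell $Y$ is a non-negative combination of the values at the two ends. Also $\iint\Gamma_R=\Delta(B,R)/12+O(\ell^5)$.

Put $Q_B=\iint\Gamma_B(s,t)\,\nabla_sg\cdot\nabla_tg$, and define $Q_R$ similarly, so that $0\le Q_R\le Q_B$. The Gaussian Poincaré inequality, with Jensen's inequality in $Y'$, gives
$$
\operatorname{Var}_{\gamma_B}g\le\mathbb E_{\gamma_B}Q_B,\qquad\operatorname{Var}_{\gamma_B}\mathbb E_{\gamma_B}[g\mid X_R]\le\mathbb E_{\gamma_B}Q_R .
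$$
For $\tilde g=g-\mathbb E_{\gamma_B}g$, the density bounds give
$$
\big|\mathbb E_{\mu_B}[\tilde g\mid X_R]-\mathbb E_{\gamma_B}[\tilde g\mid X_R]\big|\le C\ell\,\mathbb E_{\gamma_B}\big[|\tilde g|\,\big|\,X_R\big].
$$
Consequently
$$
\operatorname{Var}_{\mu_B}\mathbb E_{\mu_B}[g\mid X_R]\le\operatorname{Var}_{\gamma_B}\mathbb E_{\gamma_B}[g\mid X_R]+C\ell\operatorname{Var}_{\gamma_B}g\le\mathbb E_{\mu_B}[Q_R+C'\ell\,Q_B].
$$
In the same way, $\operatorname{Var}_{\mu_B}g\le C\,\mathbb E_{\mu_B}Q_B$.

Integrate over the path outside $B^\circ$. The resulting inequalities extend to $g\in\mathbb D$ by density. Both claims now follow from $\mathbb E[\nabla_sg\cdot\nabla_tg]\le\sqrt{w_g(s)w_g(t)}$ and the non-negativity of the kernels. ∎

**Proof of Lemma 2.** Let $r_k=|R_k|$. A sum of cubes with given total length is smallest when the cells are equal, and the concave function $r\mapsto1-(r+1)^{-2}$ lies below its tangent at $r=2$. Therefore
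$$
\Delta_k\le\ell^3\Big(1-\frac1{(r_k+1)^2}\Big)\le\ell^3\Big(\frac89+\frac2{27}(r_k-2)\Big).\tag{5}
$$
To each pair $(t,k)$ with $t\in R_k$, assign a step $j$ as in Definition 4. The pair $(t,j)$ determines $k$, as the last index before $j$ with $t\in B_k^\circ$. Each $j\le N$ is therefore assigned at most twice, and $j=N+1$ at most $|G|$ times. If $j\le N$, then $B_j$ meets $B_k$, so $|t_j-t_k|\le\ell$. Hence
$$
\sum_kw(t_k)\,r_k\le2\sum_{j\le N}\big(w(t_j)+L\ell\big)+|G|\max w .
$$
Multiply (5) by $w(t_k)$ and sum over $k$. ∎

**Proof of Proposition 1.** Assume that $f$ and $g$ are centred. Let $\Pi_0$ be a finite partition of $[0,T]$, of mesh at most $\ell$, which contains the end-points of all the blocks. Set
$$
\Pi_k=(\Pi_{k-1}\setminus B_k^\circ)\cup R_k .
$$
An end-point of $B_j$ either lies in no earlier interior, or is live at the last earlier step whose interior contains it. In both cases it belongs to $\Pi_{j-1}$ and $\Pi_j$. By induction, each $\Pi_k$ has mesh at most $\ell$.

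Let $g_k=\mathbb E[g\mid X_{\Pi_k}]$. The sets $\Pi_{k-1}$ and $\Pi_k$ agree outside $B_k^\circ$ and contain the end-points of $B_k$. The Markov property therefore gives
$$
P_{B_k}g_{k-1}=P_{B_k}g_k=\mathbb E[g\mid X_{\Pi_k\setminus B_k^\circ}]=:\bar g_k,
$$
and also
$$
g_k-\bar g_k=\mathbb E\big[P_{B_k,R_k}\,g-P_{B_k}g\,\big|\,X_{\Pi_k}\big].
$$

Define
$$
Z=g_0(X^{(0)})+\sum_{k=1}^N(g_k-\bar g_k)(X^{(k)}).
$$
The summands are martingale differences, so $\operatorname{Var}Z=\|g_0\|^2+\sum_k\|g_k-\bar g_k\|^2$. By Lemma 1 this is at most the denominator in the statement.

Since $\bar g_k(X^{(k)})=\bar g_k(X^{(k-1)})$, the sum defining $Z$, stopped at index $n$, equals
$$
g_n(X^{(n)})+\sum_{k=1}^n(g_{k-1}-\bar g_k)(X^{(k-1)}).
$$
Each update is reversible and $P_{B_k}(g_{k-1}-\bar g_k)=0$. Each term of the last sum thus has conditional mean zero given $X^{(n)}$. So do the terms of $Z$ after index $n$. Hence $\mathbb E[Z\mid X^{(n)}]=g_n(X^{(n)})$, and
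$$
\operatorname{Cov}\big(f(X^{(n)}),Z\big)=\langle f,g_n\rangle\ge\langle f,g\rangle-\|f\|\,\|g-g_n\| .
$$

Given $X_{\Pi_n}$, the segments of the path on the intervals $c$ of $\Pi_n$ are independent. The Efron–Stein inequality and Lemma 1 give
$$
\|g-g_n\|^2\le\sum_c\|g-P_cg\|^2\le C\ell^2\int_0^Tw_g .
$$
The resulting lower bound on the covariance does not depend on $n$, so it holds for $\operatorname{Cov}(\hat f,Z)$. We conclude by the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 2.** Subtract the mean path and use only the first coordinate. The map $\eta\mapsto\int\eta\,\mathrm dX$ is an isometry from the mean-zero functions in $L^2[0,1]$ into $L^2(\mu)$. Under it, $P_B$ corresponds to the operator $A_B$ which replaces $\eta$ on $B$ by its average there.

Let $\eta$ be obtained by averaging $\sqrt{12}\,(x-\frac12)$ over each cell of $G$, and take $f=\int\eta\,\mathrm dX$. Put $\eta_N=\eta$ and $\eta_{k-1}=A_{B_k}\eta_k$. These are non-decreasing step functions. By backward induction, the jumps of $\eta_k$ in $B_k^\circ$ lie in $R_k$. With $F_k(x,y)=|\eta_k(y)-\eta_k(x)|$, the quantity to be bounded is
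$$
\langle\eta_N,\eta_0\rangle=\iint_{x<y}F_0F_N .
$$

Let $m(x,y)=\kappa\,(|y-x|-\ell)_+^2$ with $\kappa=12(1-\ell)^{-4}$. This is a probability density on $\{x<y\}$, and $F_N^2\ge(1-\ell)^4m$. Put $\Phi_k=\iint_{x<y}m\log F_k$. Jensen's inequality gives
$$
\log\iint_{x<y}F_0F_N\ge\iint_{x<y}m\log\frac{F_0F_N}m\ge\Phi_0-\Phi_N+4\log(1-\ell).\tag{6}
$$

It remains to compare $\Phi_{k-1}$ with $\Phi_k$. Write $B=B_k$. Pairs with both points outside $B$ are unchanged, and $m$ vanishes on pairs with both points in $B$. So fix $y\notin B$.

The function $F_k(\cdot,y)$ takes a constant value $F_c$ on each cell $c$ of $B$. By monotonicity, $F_{k-1}(\cdot,y)$ equals the average $F_B=\sum_c|c|F_c/|B|$ on $B$. Let $m_c$ and $m_B$ be the averages of $m(\cdot,y)$ over $c$ and $B$. The log-sum inequality gives
$$
\sum_c|c|\,m_c\log\frac{F_c}{F_B}\le\sum_c|c|\,m_c\log\frac{m_c}{m_B}=:D(y).
$$
Hence $\Phi_{k-1}\ge\Phi_k-\int_{y\notin B}D(y)\,\mathrm dy$.

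To estimate $D$, let $\beta=|B|$ and $z=|y-t_k|-\ell$. If $z<-2\beta$, then $D(y)=0$. If $|z|\le2\beta$, then $D(y)\le\beta\max_Bm(\cdot,y)\le C\beta^3$.

Suppose that $z>2\beta$. Let $u_c$ be the displacement of the midpoint of $c$ from $t_k$, measured away from $y$. Then
$$
m_B=\kappa\big(z^2+O(\beta^2)\big),\qquad\frac{m_c}{m_B}=1+\frac{2u_c}z+O\Big(\frac{\beta^2}{z^2}\Big).
$$
We use the expansion $r\log r=(r-1)+\frac12(r-1)^2+O(|r-1|^3)$, whose linear terms cancel on summing over cells. Since $\sum_c|c|u_c^2=\Delta_k/12$, this yields
$$
D(y)=2\kappa\sum_c|c|\,u_c^2+O(\beta^4/z)=\frac{\kappa\Delta_k}6+O(\beta^4/z).
$$
The implied constants do not depend on the number of cells. Integrating over $y$,
$$
\Phi_k-\Phi_{k-1}\le\frac{2\Delta_k}{(1-\ell)^4}+C\beta^4\log(1/\beta)\le2\Delta_k+C'\ell\log(1/\ell)\,\beta^3 .
$$
As $\Phi_N$ is finite, so is every $\Phi_k$. Sum over $k$ and substitute into (6). ∎

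**Proof of Lemma 3.** Write $P_{\rm e}=P'P''$, where $P'$ is the product over the even blocks updated in the sweep and $P''$ is the product over the others. Then $S=\mathbb E[P_UP']$. Since $P''$ commutes with $P_U$ and $P_{\rm e}P''=P_{\rm e}$, we have $P_{\rm e}P_UP'=P_{\rm e}P_UP_{\rm e}$. Thus $P_{\rm e}S=K=KP_{\rm e}$, which gives the first claim.

All blocks are updated when $U\le p_*$. Hence $S=p_*P_{\rm o}P_{\rm e}+S'$, where $P_{\rm o}$ is the product over all odd blocks and $\|S'\|\le1-p_*$. Expanding according to the first complete sweep,
$$
S^n=(S')^n+p_*\sum_{i=0}^{n-1}(S')^iP_{\rm o}K^{n-i-1}P_{\rm e}.
$$
The other two claims follow from this identity. ∎

**Proof of Proposition 3.** Let $f$ be centred, and take $v\in\mathbb V$ with $\delta(v)=qf$. Let $\chi_0,\dots,\chi_{2J}$ be the continuous partition of unity in which $\chi_j$ vanishes outside $I_j$ and is linear on each overlap. Then
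$$
f=\sum_jr_j,\qquad r_j=\delta(\chi_jv)/q,
$$
and $P_{I_j}r_j=0$ by (4). Define
$$
\chi_U=\sum_{j\text{ odd},\ p_j\ge U}\frac{\chi_j}{p_j},\qquad\Lambda=\mathbb E_U\|\delta(\chi_Uv)/q\|^2 .
$$

Suppose that $u=P_{\rm e}u$. Then $u$ is orthogonal to $r_j$ for even $j$. Also $P_Ur_j=0$ for odd $j$ with $p_j\ge U$. Therefore
$$
\langle f,u\rangle=\mathbb E_U\big\langle\delta(\chi_Uv)/q,\ u-P_Uu\big\rangle\le\Lambda^{1/2}\,\langle u,(\mathrm{Id}-K)u\rangle^{1/2}.
$$
Put $f_1=P_{\rm e}f$ and take $u=\sum_{n\ge0}\zeta^nK^nf_1$ with $0<\zeta<1$. Then
$$
\langle u,(\mathrm{Id}-K)u\rangle\le\langle u,(\mathrm{Id}-\zeta K)u\rangle=\langle f,u\rangle,
$$
so $\langle f,u\rangle\le\Lambda$. Letting $\zeta\uparrow1$ gives $\sum_{n\ge0}\langle f_1,K^nf_1\rangle\le\Lambda$.

By Lemma 3, the asymptotic variance per sweep is at most $2\Lambda$ for $f_1$, and at most $2\|f\|^2/p_*$ for $f-f_1$. Hence
$$
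\mathcal C_{\rm var}(f)\le\bar N\Big(\sqrt{2\Lambda}+\sqrt{2/p_*}\,\|f\|\Big)^2,\tag{7}
$$
where $p_*\ge\min p>0$.

The odd blocks have disjoint interiors, and each overlap lies in exactly one of them. So $\ell^2\,\mathbb E_U(\chi_U')^2$ equals $1/(\omega^2p_j)$ on the overlaps inside an odd block $I_j$, and vanishes elsewhere. The overlaps are equally spaced and occupy a fraction $\omega/(1-\omega)$ of the time axis. This function is therefore bounded, and converges weak-$*$ in $L^\infty$ to $1/(\omega(1-\omega)p)$. Lemma 5 and dominated convergence in $U$ now give
$$
\ell^2\Lambda\to\frac{\max a}{\omega(1-\omega)}\int_0^T\frac{e_v}a .
$$
Since $\ell\bar N\to1/((1-\omega)\max a)$, inequality (7) yields
$$
\limsup\ \ell^3\,\mathcal C_{\rm var}(f)\le\frac2{\omega(1-\omega)^2}\int_0^T\frac{e_v}a .
$$
Minimise over $v$ using Lemma 4. ∎

**Proof of Proposition 4.** The coordinates of the bridge are independent. On the first Wiener chaos, $P_B$ acts as $A_B$ in each coordinate, and on the $n$th chaos it acts as the $n$th tensor power of that operator (Janson 1997, Chapter 4).

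Let $M_U$ be the action of $P_{\rm e}P_UP_{\rm e}$ on the first chaos, and let $M=\mathbb EM_U$. Since $0\le M_U\le\mathrm{Id}$, we have $0\le M_U^{\otimes n}\le M_U\otimes\mathrm{Id}^{\otimes(n-1)}$. Hence $\|K\|\le\|M\|$, and in bounding $\|M\|$ we may take $d=1$.

Represent $\eta$ by its primitive $u$, which vanishes at $0$ and $T$. Then $A_B$ replaces $u$ on $B$ by its chord. Let $E$ be the set of end-points of even blocks in $(0,T)$.

If $u$ vanishes on $E$, then $Mu$ vanishes on the even blocks. On the remaining part of each odd block $I_j$ it equals $(1-p_j)u$. Such functions form an invariant subspace, on which $M$ has norm at most $1-p_*$. On the quotient, identified with the values on $E$, the operator $M$ acts as a matrix with non-negative entries.

Apply this matrix to $h(t)=t(T-t)$. A chord of $h$ over a block lies $\omega(1-\omega)\ell^2$ below $h$ at distance $\omega\ell$ from either end. The chords over the even blocks therefore lower both end-points of each odd block by this amount. Updating an odd block then lowers the points of $E$ inside it by twice this amount. The final even chords do not change the values on $E$.

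Every $t\in E$ lies in the interior of exactly one odd block $I_j$, and $p_j\ge4h(t)/T^2$. Thus
$$
(Mh)(t)=h(t)-2\omega(1-\omega)\ell^2p_j\le\Big(1-\frac{8\omega(1-\omega)\ell^2}{T^2}\Big)h(t).
$$
As $h>0$ on $E$, the factor on the right bounds the spectral radius of the matrix. It also exceeds $1-p_*$ for large $T/\ell$, because $p_*$ is of order $\ell/T$. Since $M$ is self-adjoint, this factor bounds $\|M\|$, and so it bounds $\rho$ by Lemma 3. Finally, $\bar N\sim2T/(3(1-\omega)\ell)$. ∎

**Proof of Theorem 1.** Apply Proposition 1 conditionally on the blocks of the first $n$ sweeps. Its numerator does not depend on those blocks. By Jensen's inequality, the bound holds for $\operatorname{Var}\hat f_n$ with the denominator replaced by its expectation.

Let $g$ be a polynomial, so that $w_g$ is Lipschitz. By Lemma 2, the expected denominator is at most
$$
\operatorname{Var}g+n\bar N\ell^3\Big(\frac2{27}\int w_g\,\mathrm d\nu+C_g\ell\Big).
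$$
Let $n\to\infty$ and then $\ell\to0$, and take the supremum over polynomials $g$. This proves (ii). For the $(\omega,a)$-scheme, (3) allows us to replace $2/27$ by $\omega(1-\omega)^2/2$. Together with Proposition 3, this proves (i).

For (iii), the upper bound follows from (i) with $\omega=\frac13$. For the lower bound, take any $g\in\mathbb D$ with $w_g\le1$ almost everywhere, and use Lemma 2 with $w=1$. The same argument gives $\liminf\ell^3\inf\mathcal C_{\rm var}(f)\ge\frac{27}2V_*$, where
$$
V_*=\sup_{w_g\le1}\operatorname{Cov}(f,g)^2=\sup_{g\in\mathbb D}\big\{2\operatorname{Cov}(f,g)-\operatorname*{ess\,sup}w_g\big\}.
$$

It remains to show that $\inf_aV_a(f)\le V_*$. For $\varepsilon>0$ put
$$
\Xi(a,g)=2\operatorname{Cov}(f,g)-\int(a+\varepsilon)\,w_g .
$$
Restrict to centred $g$. Outside some closed ball of $\mathbb D$, which does not depend on $a$, we have $\Xi<0$. This ball is weakly compact. The function $\Xi$ is concave and weakly upper semicontinuous in $g$, and it is affine and continuous in $a$ for the uniform norm. The minimax theorem of Sion (1958) therefore gives
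$$
\inf_a\sup_g\Xi=\sup_g\inf_a\Xi\le V_*,
$$
where we used $\sup_a\int a\,w_g=\operatorname{ess\,sup}w_g$. Finally, $\sup_g\Xi(a,g)=V_{\tilde a}(f)/(1+\varepsilon T)$ for the profile $\tilde a=(a+\varepsilon)/(1+\varepsilon T)$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.** By Brownian scaling we may take $T=1$. Apply Proposition 2 to the blocks of $n$ sweeps, noting that its functional $f$ does not depend on them. Lemma 2 with $w=1$ and Jensen's inequality give
$$
\|S^n\|\ge\langle f,S^nf\rangle\ge(1-\ell)^4\exp\Big\{-\Big(\frac{16}9+C\ell\log(1/\ell)\Big)\ell^3n\bar N-2\ell^3|G|\Big\}.
$$
Taking $n$th roots and letting $n\to\infty$ gives $\mathcal C_{\rm rel}\ge(\frac9{16}-o(1))\ell^{-3}$, uniformly over schemes. For single-knot schemes, (3) replaces $16/9$ by $3/2$. Proposition 4 with $\omega=\frac13$ and $\omega=\frac12$ gives the matching upper bounds. ∎

**Proof of Corollary 1.** Take $g=f$, for which $w_g=1$. As in the proof of Theorem 1, Proposition 1 gives
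$$
\mathcal C_{\rm var}(f)\ge c\,\big(\operatorname{Var}f-C\sqrt{T\operatorname{Var}f}\,\big)_+^2 .
$$
It suffices to show that $\operatorname{Var}f\ge cT^3$.

Let $\varpi$ be a period of $\phi$, and divide $[0,T]$ into $2n$ intervals of equal length $\tau\in[1,2]$. Condition on the values of $X$ modulo $\varpi$ at the division points, and on each segment of the path minus its chord. What remains are the increments $k_1,\dots,k_{2n}$ of $\lfloor X/\varpi\rfloor$ over these intervals. By periodicity, their law is a product law conditioned on the sum. Its weights are $\exp\{-(\varpi k_i+d_i)^2/(2\tau)+O(1)\}$, with $|d_i|\le\varpi$ and a uniformly bounded error.

Condition also on $k_i+k_{n+i}$ for every $i\le n$. Then $k_1,\dots,k_n$ are independent. Each has weights within a bounded factor of Gaussian weights whose scale is bounded above and below, so each has variance at least some $c>0$. Increasing $k_i$ by one and decreasing $k_{n+i}$ by one increases $f$ by $\varpi T/2$. The conditional variance of $f$ is therefore at least $cn\varpi^2T^2/4$, which is of order $T^3$. ∎
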